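# Convexity in the kernel of limiting spectra of inhomogeneous random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_{\lambda,f}$ be the limiting spectral distribution of a sparse inhomogeneous Erdős–Rényi graph with bounded kernel $f$ and sparsity parameter $\lambda$. We determine which linear spectral statistics are convex in the kernel. If $\varphi$ is continuous and of polynomial growth, then $f\mapsto\int\varphi(\xi^2)\,\mu_{\lambda,f}(d\xi)$ is convex for every $\lambda$ and every type space if and only if $\varphi$ has an operator monotone derivative on $(0,\infty)$. In particular the energy is concave in $f$, and among kernels of a given mean it is maximised exactly by those with constant degree function. The main tool is a minimum principle in which $f$ enters linearly. It also gives a formula for the atom at the origin for every bounded kernel. For $N$-vertex graphs with independent edges, vanishing edge probabilities and bounded expected degrees, we deduce the expected rank and matching number up to $o(N)$. In this class the homogeneous graph of the same density maximises both, and the expected energy, up to $o(N)$.

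## 1. Introduction

In the inhomogeneous Erdős–Rényi random graph of Bollobás, Janson and Riordan (2007), each vertex $i\in[N]$ has a type $w_i$, and edges appear independently with probabilities
$$p_{ij}=\varepsilon_N f(w_i,w_j)\wedge 1 .$$
When $N\varepsilon_N\to\lambda\in(0,\infty)$, the empirical spectral distribution of the scaled adjacency matrix converges to a measure $\mu_{\lambda,f}$. See Khorunzhy, Shcherbina and Vengerovsky (2004) for constant $f$, and Bordenave and Lelarge (2010) for the approach by local weak convergence. Avena, Hazra and Malhotra (2023) wrote the moments of $\mu_{\lambda,f}$ as positive combinations of tree homomorphism densities $t(T,f)$. They also showed that as $\lambda\to\infty$ one recovers the dense limit of Zhu (2020) and Chakrabarty et al. (2021).

Their formula suggests a question. Sidorenko's (1993) inequality for trees implies that replacing $f$ by its mean cannot increase any even moment. Which other spectral statistics respond monotonically when a kernel is averaged, fully or partially, and which are convex in $f$? Two natural test cases are the rank and the energy, that is, the sum of the absolute values of the eigenvalues. A term-by-term argument cannot work. These two statistics are not positive combinations of moments, and $t(T,\cdot)$ is convex only when the tree $T$ is a star (Hatami, 2010; Lee and Schülke, 2021).

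We answer the question by studying $\int\log(1+s\xi^2)\,\mu_{\lambda,f}(d\xi)$, which is twice a monomer–dimer free energy. On locally tree-like graphs this free energy is the value of a Bethe functional at the solution of a distributional equation (Zdeborová and Mézard, 2006; Bordenave, Lelarge and Salez, 2013; Alberici and Contucci, 2014). Related stationary principles for the spectrum go back to Rodgers and Bray (1988). To compare two kernels we need more than stationarity, and we show that in suitable variables the solution is a global minimiser. In the dense regime, a minimum principle on the imaginary axis appears in Ajanki, Erdős and Krüger (2019).

The matching number of the sparse homogeneous graph was found by Karp and Sipser (1981). Bordenave, Lelarge and Salez (2011, 2013) described the atom at the origin and the matching number by a recursion on the limiting tree, which they solved for single-type Galton–Watson trees. For stochastic block models, Brandenberger et al. (2024) evaluated the matching number in three cases (equal expected degrees, all expected degrees below $e$, and the bipartite Erdős–Rényi graph) and left the general case open.

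**Brief summary of the results.** All kernels are bounded. Theorem 2.2.1 shows that, for continuous test functions of polynomial growth, convexity in $f$ for all $\lambda$ and monotonicity under averaging for all $\lambda$ are both equivalent to operator monotonicity of the derivative. Corollary 2.2.3 identifies the extremal kernels and shows that these statistics move monotonically from the sparse to the dense regime. Theorem 2.2.4 is the minimum principle. Theorem 2.2.6 computes the atom at the origin, and Corollary 2.2.7 transfers the results to finite graphs, including all sparse stochastic block models.

**Outline.** Section 2 contains the model, the results and examples. Section 3 proves the minimum principle, Section 4 the characterisation, and Section 5 the statements on the atom and on finite graphs. The results quoted in the proofs are collected in the Appendix, Section 6.

## 2. Setting and main results

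### 2.1 Model

Let $(\Omega,\mathcal F,\mu_w)$ be a probability space of types, and write $dx$ for $\mu_w(dx)$. A *kernel* is a bounded, symmetric, measurable function $f:\Omega^2\to[0,\infty)$. Put
$$K_fb(x)=\int f(x,y)b(y)\,dy,\qquad d_f=K_f1,\qquad \bar f=\int d_f(x)\,dx .$$
We also regard $\bar f$ as a constant kernel. For a $\sigma$-algebra $\mathcal G\subset\mathcal F$, the *averaged kernel* is $f_{\mathcal G}=\mathbb E[f\mid\mathcal G\otimes\mathcal G]$. For a finite tree $T$, let
$$t(T,f)=\int\prod_{\{a,b\}\in E(T)}f(x_a,x_b)\prod_{a\in V(T)} dx_a .$$

**Sparse regime.** Let $\lambda\in(0,\infty)$. Let $\mathbb T_x$ be the random tree whose root has type $x$ and in which the children of a vertex of type $y$ form a Poisson process of intensity $\lambda f(y,y')\,dy'$. We write $\mathbb T$ when the root type has law $\mu_w$.

Let $\mathcal W_k$ be the set of closed walks of length $k$ whose edges form a tree, up to renaming of the vertices. For $\omega\in\mathcal W_k$, let $T_\omega$ be this tree and $e(\omega)$ its number of edges. By the Mecke formula, the expected number of closed walks of length $k$ from the root of $\mathbb T$ is $\lambda^{k/2}m_k$, where
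$$m_k=\sum_{\omega\in\mathcal W_k}\lambda^{e(\omega)-k/2}\,t(T_\omega,f).\tag{2.1}$$
In particular,
$$m_2=\bar f,\qquad m_4=2\int d_f^2\,dx+\bar f/\lambda.\tag{2.2}$$

Let $A_n$ be the adjacency matrix of $\mathbb T$ cut at depth $n$, and let $\rho_n$ be the expected spectral measure of $A_n/\sqrt\lambda$ at the root. The $k$th moment of $\rho_n$ equals $m_k$ for $k\le 2n$. Since $|\mathcal W_k|\le k^k$, Carleman's condition holds. Hence there is a unique probability measure $\mu_{\lambda,f}$ with moments $m_k$. It is symmetric, and
$$\rho_n\Rightarrow\mu_{\lambda,f}.\tag{2.3}$$

**Dense regime.** As $\lambda\to\infty$, the moment $m_{2k}$ tends to the sum of $t(T,f)$ over rooted plane trees with $k$ edges. Thus $\mu_{\lambda,f}$ converges, weakly and with all moments, to a measure $\mu_{\infty,f}$. Integrals of continuous functions of polynomial growth therefore converge too. Since $t(T,f)\le\|d_f\|_\infty^{|E(T)|}$, the limit is supported in $\{\xi^2\le4\|d_f\|_\infty\}$.

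Formula (2.1) is the moment formula of Avena, Hazra and Malhotra (2023), who index the walks by partitions. Suppose that $\Omega=[0,\infty)$, $f$ is continuous, the empirical law of the $w_i$ tends to $\mu_w$, $\varepsilon_N\to0$ and $N\varepsilon_N\to\lambda\in(0,\infty]$. By Section 2 of their paper, $\mu_{\lambda,f}$ is then the limiting spectral distribution of the adjacency matrix divided by $\sqrt{N\varepsilon_N}$. This covers every kernel on a finite type space.

### 2.2 Main results

Let $\varphi:[0,\infty)\to\mathbb R$ be continuous and of at most polynomial growth, and set
$$\Phi_\lambda(f)=\int\varphi(\xi^2)\,\mu_{\lambda,f}(d\xi),\qquad\lambda\in(0,\infty].$$
A function $g:(0,\infty)\to\mathbb R$ is *operator monotone* if $g(A)\preceq g(B)$ for all positive definite matrices $A\preceq B$ of any size.

**Theorem 2.2.1 (Convex spectral statistics).** *The following are equivalent.*

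(a) *$\varphi$ is continuously differentiable on $(0,\infty)$ and $\varphi'$ is operator monotone.*

(b) *For every $\lambda\in(0,\infty)$ and every type space, $f\mapsto\Phi_\lambda(f)$ is convex.*

(c) *For every $\lambda\in(0,\infty)$, every type space, every kernel $f$ and every $\mathcal G$, we have $\Phi_\lambda(f_{\mathcal G})\le\Phi_\lambda(f)$.*

(d) *For every finite type space, $f\mapsto\Phi_\infty(f)$ is convex.*

Statements (b) and (c) extend to $\lambda=\infty$ by taking limits. Examples of functions satisfying (a) are $-\sqrt u$, $-\log(1+su)$ and $u\log u$.

**Corollary 2.2.2 (Absolute moments).** *Fix $\lambda\in(0,\infty]$. The map $f\mapsto\int|\xi|^p\,d\mu_{\lambda,f}$ is concave for $0<p\le2$ and convex for $2\le p\le4$. For each $p>4$, convexity and concavity both fail on suitable finite type spaces.*

For test functions other than powers, we do not claim that convexity at a single finite $\lambda$ implies (a).

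**Corollary 2.2.3 (Extremal kernels).** *Suppose that $\varphi$ satisfies (a) and is not affine, and that $\bar f>0$.*

(i) *For $\lambda\in(0,\infty]$ we have $\Phi_\lambda(f)\ge\Phi_\lambda(\bar f)$, with equality if and only if $d_f$ is a.e. constant. For the energy,*
$$\int|\xi|\,d\mu_{\lambda,\bar f}-\int|\xi|\,d\mu_{\lambda,f}\ \ge\ \frac{\operatorname{Var}(d_f)}{64\,(\|d_f\|_\infty+1/\lambda)^{3/2}} .$$

(ii) *The map $\lambda\mapsto\Phi_\lambda(f)$ is strictly decreasing and convex on $(0,\infty)$.*

The convexity statements come from a variational formula for
$$L_{\lambda,f}(s)=\int\log(1+s\xi^2)\,\mu_{\lambda,f}(d\xi),\qquad s>0 .$$
Let $\mathcal M$ be the set of finite measures on $(0,\infty)$ with finite first moment. For $\Lambda\in\mathcal M$, let $S_\Lambda$ be the sum of the points of a Poisson process of intensity $\Lambda$, and put
$$X_\Lambda=\frac1{1+S_\Lambda},\qquad \ell_\Lambda(v)=\int(1-e^{-vr})\,\Lambda(dr)=-\log\mathbb E\,e^{-vS_\Lambda}.$$
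With $H(b)=1-b+b\log b$ on $[0,1]$ and $\nu(dv)=e^{-v}\,dv/v$ on $(0,\infty)$, define
$$I(\Lambda)=\int H\big(e^{-\ell_\Lambda(v)}\big)\,\nu(dv).$$
A *field* is a measurable family $\Lambda=(\Lambda_x)_{x\in\Omega}$ in $\mathcal M$ with $\sup_x\int(1+r)\,\Lambda_x(dr)<\infty$. None of these objects depends on $f$, $\lambda$ or $s$. Throughout, $\tau=s/\lambda$, and primed variables are independent of unprimed ones.

**Theorem 2.2.4 (Minimum principle).** *For every kernel $f$ and all $\lambda,s\in(0,\infty)$,*
$$L_{\lambda,f}(s)=\min_{\Lambda}\Big\{2\int I(\Lambda_x)\,dx+\iint f(x,y)\,\lambda\,\mathbb E\log\Big(1+\frac s\lambda X_{\Lambda_x}X'_{\Lambda_y}\Big)dx\,dy\Big\},\tag{2.4}$$
*where $\Lambda$ ranges over fields. The minimiser is unique up to null sets. It is the fixed point of the map*
$$(\mathcal T\Lambda)_x=\lambda\int f(x,y)\,\mathbb P(\tau X_{\Lambda_y}\in\cdot)\,dy .\tag{2.5}$$

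**Remark 2.2.5.** No definiteness or irreducibility of $f$ is assumed. The equation $\Lambda=\mathcal T\Lambda$ is the resolvent recursion at $z=\mathrm i/\sqrt s$. In terms of Laplace transforms it is the Bessel fixed point equation of Avena, Hazra and Malhotra (2023).

**Theorem 2.2.6 (Atom at the origin).** *For every kernel $f$ and every $\lambda\in(0,\infty)$,*
$$1-\mu_{\lambda,f}(\{0\})=\inf_{b}\int\Big[H(b(x))+1-e^{-\lambda K_fb(x)}\Big]dx,\tag{2.6}$$
*where $b:\Omega\to[0,1]$ is measurable. The atom is convex in $f$ and does not increase when $f$ is replaced by $f_{\mathcal G}$. It equals $\mu_{\lambda,\bar f}(\{0\})$ if and only if $d_f$ is a.e. constant. As $\lambda\to\infty$, it decreases to $\mu_{\infty,f}(\{0\})$.*

**Corollary 2.2.7 (Finite graphs).** *Let $G_N$ be a simple graph on $[N]$ with independent edges of probabilities $p_{ij}$, where $p_{ii}=0$. Assume that $\max_{i,j} p_{ij}\to0$ and $\max_i\sum_jp_{ij}\le D$ for a constant $D$. Then the expected rank of the adjacency matrix and twice the expected matching number both equal*
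$$\min_{b\in[0,1]^N}\sum_{i=1}^N\Big[H(b_i)+1-e^{-\sum_jp_{ij}b_j}\Big]+o(N).$$
*Let $\bar p$ be the average of the $p_{ij}$ over $i\neq j$. The expected rank, matching number and energy of $G_N$ exceed those of $G(N,\bar p)$ by at most $o(N)$.*

### 2.3 Examples

**Example 1: Homogeneous graphs.** For $f\equiv1$, convexity of $H$ reduces (2.6) to constant $b$, which gives the Karp–Sipser formula. By Corollary 2.2.3, the energy $\int|\xi|\,d\mu_{\lambda,1}$ increases concavely to the semicircle value $8/(3\pi)$. Hence $\int|\xi|\,d\mu_{\lambda,f}\le\frac8{3\pi}\bar f^{\,1/2}$ for every kernel and every $\lambda$.

**Example 2: Chung–Lu graphs.** Let $f(x,y)=W(x)W(y)$ with $W\ge 0$ bounded. Then $f_{\mathcal G}$ is the Chung–Lu kernel with weight $\mathbb E[W\mid\mathcal G]$. By Strassen's martingale coupling theorem, increasing the weight distribution in the convex order can only lower the energy and raise the atom at the origin.

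**Example 3: Stochastic block models.** Take $k$ classes of limiting proportions $\pi_i$, with edge probabilities $c_{ij}/N$. By convexity of $H$, we may take $b$ constant on each class in Corollary 2.2.7, at a cost of $O(1)$. The expected matching number divided by $N$ therefore tends to
$$\frac12\min_{b\in[0,1]^k}\sum_{i=1}^k\pi_i\Big[H(b_i)+1-e^{-\sum_jc_{ij}\pi_jb_j}\Big].$$

## 3. Variational approach: Proof of Theorem 2.2.4

Fix $f$, $\lambda$ and $s$. We introduce a symmetric functional of two fields that decreases along the iteration of $\mathcal T$, and show that this iteration converges from every starting point. A two-step Lyapunov function of this kind is a classical device for parallel dynamics with symmetric interactions (Marcus and Westervelt, 1989).

### 3.1 One step of the iteration

Frullani's identity $\log(1+r)=\int(1-e^{-vr})\,\nu(dv)$ gives
$$\Psi(\Lambda):=\mathbb E\log(1+S_\Lambda)=\int\big(1-e^{-\ell_\Lambda}\big)\,d\nu,\qquad \Lambda\in\mathcal M .\tag{3.1}$$
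Both $I$ and $\Psi$ are finite, because $0\le H(e^{-\ell})\le1-e^{-\ell}\le\ell$ for $\ell\ge0$, and $\ell_\Lambda(v)\le v\int r\,\Lambda(dr)$.

**Lemma 3.1.1 (Duality).** *For $\Lambda,\Gamma\in\mathcal M$,*
$$I(\Gamma)+\int\mathbb E\log(1+rX_\Gamma)\,\Lambda(dr)\ \ge\ \Psi(\Lambda),$$
*with equality if and only if $\Gamma=\Lambda$.*

*Proof.* We have
$$\log(1+rX_\Gamma)=\log(1+S_\Gamma+r)-\log(1+S_\Gamma)=\int e^{-vS_\Gamma}(1-e^{-vr})\,\nu(dv).$$
So the left side of the claim equals $\int[H(e^{-\ell_\Gamma})+e^{-\ell_\Gamma}\ell_\Lambda]\,d\nu$. For $a\ge0$, the strictly convex function $b\mapsto H(b)+ab$ has minimum $1-e^{-a}$, attained at $b=e^{-a}$. Together with (3.1), this gives the inequality. Equality holds exactly when $\ell_\Gamma=\ell_\Lambda$, that is, when $\Gamma=\Lambda$. ∎

For two fields define
$$F(\Lambda,\Gamma)=\int I(\Lambda_x)\,dx+\int I(\Gamma_x)\,dx+\lambda\iint f(x,y)\,\mathbb E\log(1+\tau X_{\Gamma_x}X'_{\Lambda_y})\,dx\,dy .$$
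This functional is symmetric because $f$ is, and $F(\Lambda,\Lambda)$ is the expression minimised in (2.4). Its last term equals $\iint\mathbb E\log(1+rX_{\Gamma_x})\,(\mathcal T\Lambda)_x(dr)\,dx$. Applying Lemma 3.1.1 for each $x$ gives
$$F(\Lambda,\Gamma)\ \ge\ F(\Lambda,\mathcal T\Lambda)=\int\big[I(\Lambda_x)+\Psi((\mathcal T\Lambda)_x)\big]dx,\tag{3.2}$$
with equality if and only if $\Gamma=\mathcal T\Lambda$ a.e.

### 3.2 Convergence of the iteration

The next proof uses the alternating bounds familiar from the monomer–dimer model (Bordenave, Lelarge and Salez, 2013; Alberici and Contucci, 2014).

**Lemma 3.2.1 (Global attraction).** *There is a field $\Lambda^*$ with $\mathcal T\Lambda^*=\Lambda^*$ such that $\ell_{(\mathcal T^n\Lambda)_x}(v)\to\ell_{\Lambda^*_x}(v)$ for every field $\Lambda$ and all $x,v$. Moreover,*
$$\int\mathbb EX_{\Lambda_x^*}\,dx=\int\frac{\mu_{\lambda,f}(d\xi)}{1+s\xi^2}.\tag{3.3}$$

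*Proof.* Assign boundary values in $[0,1]$ to generation $n$ of $\mathbb T_x$, and propagate them towards the root by
$$Y_a=\Big(1+\tau\sum_{a'\text{ child of }a}Y_{a'}\Big)^{-1}.$$
Let $Y^{(n)}$ be the value at the root when all boundary values equal $1$. By the Schur complement formula, $Y^{(n)}$ is the root entry of $(1+\mathrm i\sqrt\tau A_n)^{-1}$. Being real, it is also the root entry of $(1+\tau A_n^2)^{-1}$.

Boundary values $0$ produce $Y^{(n-1)}$. The root value is increasing in the boundary values for even $n$ and decreasing for odd $n$. Hence every boundary condition gives a root value between $Y^{(n-1)}$ and $Y^{(n)}$. In particular these intervals are nested. The sign of $Y^{(n)}-Y^{(n-1)}$ is determined by the parity of $n$, so on $\mathbb T$,
$$\mathbb E\big|Y^{(n)}-Y^{(n-1)}\big|=\Big|\int\frac{(\rho_n-\rho_{n-1})(d\xi)}{1+s\xi^2}\Big|\longrightarrow0$$
by (2.3). Thus $Y^{(n)}$ converges almost surely for a.e. root type. The types of the children have laws absolutely continuous with respect to $\mu_w$. One more step of the recursion therefore gives almost sure convergence for every root type $x$, to a limit $X^*_x\in(0,1]$.

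Put $\Lambda_x^*=\lambda\int f(x,y)\,\mathbb P(\tau X_y^*\in\cdot)\,dy$. Passing to the limit in the recursion shows that $X_x^*$ has the law of $X_{\Lambda_x^*}$. Hence $\mathcal T\Lambda^*=\Lambda^*$, and (3.3) follows from (2.3).

Now let $\Lambda$ be any field. Give each vertex of generation $n$ and type $y$ an independent boundary value distributed as $X_{\Lambda_y}$. By the marking theorem for Poisson processes, the root value has the law of $X_{(\mathcal T^n\Lambda)_x}$. It lies between $Y^{(n-1)}$ and $Y^{(n)}$, so it converges in law to $X^*_x$. The convergence of $\ell_{(\mathcal T^{n+1}\Lambda)_x}(v)$ follows from (2.5) by bounded convergence. ∎

### 3.3 Identification of the minimum

*Proof of Theorem 2.2.4.* Write $\Lambda^n=\mathcal T^n\Lambda$. By (3.2) and symmetry,
$$F(\Lambda,\Lambda)\ge F(\Lambda^0,\Lambda^1)=F(\Lambda^1,\Lambda^0)\ge F(\Lambda^1,\Lambda^2)\ge\cdots .$$
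For $n\ge1$ we have $\ell_{\Lambda^n_x}(v)\le s\|f\|_\infty v$, which is $\nu$-integrable. Lemma 3.2.1, the formula in (3.2) and dominated convergence give $F(\Lambda^n,\Lambda^{n+1})\to F(\Lambda^*,\Lambda^*)$. So $\Lambda^*$ is a minimiser. Any minimiser satisfies $\Lambda=\mathcal T\Lambda$ a.e., by the equality case of (3.2), and then equals $\Lambda^*$ a.e. by Lemma 3.2.1.

Let $V(s)$ be the minimum. For a fixed field, $F(\Lambda,\Lambda)$ is concave and differentiable in $s$. Therefore $V$ is concave, and wherever it is differentiable its derivative can be computed with the minimiser held fixed:
$$V'(s)=\iint f(x,y)\,\mathbb E\frac{X_{\Lambda_x^*}X'_{\Lambda_y^*}}{1+\tau X_{\Lambda_x^*}X'_{\Lambda_y^*}}\,dx\,dy .$$
On the other hand, with $S=S_{\Lambda_x^*}$, the Mecke formula gives
$$1-\mathbb EX_{\Lambda_x^*}=\mathbb E\frac S{1+S}=\int\mathbb E\frac r{1+S+r}\,\Lambda_x^*(dr)=\int\mathbb E\frac{rX_{\Lambda_x^*}}{1+rX_{\Lambda_x^*}}\,\Lambda_x^*(dr).$$
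Insert $\Lambda^*=\mathcal T\Lambda^*$ and integrate over $x$. The right side becomes $sV'(s)$, and by (3.3) the left side becomes $sL_{\lambda,f}'(s)$. Both functions are locally absolutely continuous, so $V-L_{\lambda,f}$ is constant. Testing the zero field gives $0\le V(s)\le s\bar f$, and $L_{\lambda,f}(0+)=0$. The constant is therefore zero. ∎

The proof also shows that every field satisfies
$$L_{\lambda,f}(s)\le\int\big[I(\Lambda_x)+\Psi((\mathcal T\Lambda)_x)\big]dx,\qquad\text{with equality for }\Lambda=\Lambda^*.\tag{3.4}$$

**Proposition 3.3.1 (Comparison).** *Let $\lambda,s\in(0,\infty)$.*

(i) *$L_{\lambda,f}(s)$ is concave in $f$, and $L_{\lambda,f}(s)\le L_{\lambda,f_{\mathcal G}}(s)$.*

(ii) *If $\bar f>0$, then $L_{\lambda,f}(s)$ is strictly increasing and concave in $\lambda$.*

(iii) *With $\Delta=\|d_f\|_\infty+1/\lambda$,*
$$L_{\lambda,\bar f}(s)-L_{\lambda,f}(s)\ge\frac{s^2\operatorname{Var}(d_f)}{2(1+s\Delta)^4}.$$

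*Parts (i) and (iii) also hold for $\lambda=\infty$.*

*Proof.* (i) By (2.4), $L_{\lambda,f}(s)$ is a minimum of affine functions of $f$. By (2.5), the fixed point for $f_{\mathcal G}$ is $\mathcal G$-measurable. For such a field, the expression in (2.4) has the same value for $f$ as for $f_{\mathcal G}$.

(ii) For $a>0$, the function $\lambda\mapsto\lambda\log(1+a/\lambda)$ is strictly increasing and concave, and the minimum in (2.4) is attained.

(iii) Let $\Lambda$ be the fixed point for the constant kernel $\bar f$. It does not depend on $x$. Put $X=X_\Lambda$ and $\sigma(v)=\lambda\,\mathbb E(1-e^{-v\tau X})$. Then $\ell_\Lambda=\bar f\sigma$, while the map $\mathcal T$ of the kernel $f$ gives $\ell_{(\mathcal T\Lambda)_x}=d_f(x)\sigma$. Apply (3.4) to both kernels and use Taylor's theorem:
$$L_{\lambda,\bar f}(s)-L_{\lambda,f}(s)\ge\int\Big[\int e^{-\sigma d_f(x)}dx-e^{-\sigma\bar f}\Big]d\nu\ge\frac{\operatorname{Var}(d_f)}2\int\sigma^2e^{-\sigma\|d_f\|_\infty}\,d\nu .$$
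Since $\mathbb ES_\Lambda\le s\bar f$, Jensen's inequality gives $\mathbb EX\ge1/(1+s\Delta)$. Using $0<X\le1$ and $1-e^{-a}\ge ae^{-a/2}$, we get
$$sv\ \ge\ \sigma(v)\ \ge\ \lambda(1-e^{-v\tau})\,\mathbb EX\ \ge\ \frac{sv\,e^{-v\tau/2}}{1+s\Delta}.$$
The last $\nu$-integral is thus at least $s^2(1+s\Delta)^{-2}\int_0^\infty ve^{-v(1+s\Delta)}dv=s^2(1+s\Delta)^{-4}$.

The case $\lambda=\infty$ follows by taking limits. ∎

## 4. Operator monotonicity: Proof of Theorem 2.2.1

### 4.1 Sufficiency

*Proof that (a) implies (c).* Integrate the representation (6.1) of $\varphi'$ from $0$ to $u$. The $\rho$-integrand in (6.1) has constant sign for $u<1$. There Tonelli's theorem and the continuity of $\varphi$ at $0$ give absolute convergence, and force $\rho(\{0\})=0$. For $u>1$ the integrand lies between $0$ and $u/(1+r)^2$. Hence
$$\varphi(u)=\varphi(0)+\alpha u+\beta u^2+\int_{(0,\infty)}\Big[\frac u{1+r}-\log\Big(1+\frac ur\Big)\Big]\rho(dr),$$
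and the integral of the absolute value of the bracket is $O(1+u^2)$. By Fubini's theorem and (2.2), for $\lambda\in(0,\infty]$,
$$\Phi_\lambda(f)=\varphi(0)+\alpha\bar f+\beta\Big(2\int d_f^2\,dx+\frac{\bar f}\lambda\Big)+\int\Big[\frac{\bar f}{1+r}-L_{\lambda,f}(1/r)\Big]\rho(dr).\tag{4.1}$$
Replacing $f$ by $f_{\mathcal G}$ preserves $\bar f$ and replaces $d_f$ by $\mathbb E[d_f\mid\mathcal G]$. Since $\beta\ge0$, statement (c) follows from Jensen's inequality and Proposition 3.3.1(i). ∎

*Proof that (c) implies (b), and (b) implies (d).* The first implication has an analogue for homomorphism densities in Doležal et al. (2022). Let $f_0,f_1$ be kernels, and let $\alpha_0,\alpha_1>0$ have sum $1$. Give $\{0,1\}$ the weights $\alpha_0,\alpha_1$, and define a kernel on $\Omega\times\{0,1\}$ by
$$g((x,i),(y,j))=\mathbf 1_{i=j}\,f_i(x,y)/\alpha_i .$$
For every tree, $t(T,g)=\sum_i\alpha_it(T,f_i)$. So $\mu_{\lambda,g}=\sum_i\alpha_i\mu_{\lambda,f_i}$ by (2.1). Averaging $g$ over the second coordinate gives $\alpha_0f_0+\alpha_1f_1$. Thus (c) implies (b). Letting $\lambda\to\infty$ in (b) gives (d). ∎

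### 4.2 Necessity

Assume (d). We use kernels with classes of very different sizes to recover the Loewner matrices of $\varphi'$. The first step provides regularity.

**Lemma 4.2.1.** *The function $\varphi$ is convex, and hence absolutely continuous on compact subintervals of $[0,\infty)$.*

*Proof.* Take two types of masses $\epsilon$ and $1-\epsilon$. Let $f_a$ equal $a\ge0$ on pairs of different types and $0$ otherwise. Then $m_{2k}=2\epsilon a^k+O(\epsilon^2)$ for $\mu_{\infty,f_a}$ and $k\ge1$. Indeed, only stars centred at the rare type contribute at order $\epsilon$, and their root is either the centre or a leaf.

By Fact 6.2(ii), the restrictions of $\epsilon^{-1}\mu_{\infty,f_a}$ to $\mathbb R\setminus\{0\}$ have mass at most $4$. They are supported in a fixed compact set. Approximating $\varphi-\varphi(0)$ uniformly by polynomials that vanish at $0$, we obtain
$$\epsilon^{-1}\big(\Phi_\infty(f_a)-\varphi(0)\big)\longrightarrow2\big(\varphi(a)-\varphi(0)\big)\qquad(\epsilon\to0).$$
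The left side is convex in $a$, so $\varphi$ is convex. ∎

**Lemma 4.2.2 (Rank-one perturbations).** *Let $B=\operatorname{diag}(a_1,\dots,a_n)$ with all $a_i>0$. For $c\in[0,\infty)^n$ let $v_c=(\sqrt{c_1},\dots,\sqrt{c_n})^\top$. Then $c\mapsto\operatorname{Tr}\varphi(B+v_cv_c^\top)$ is convex.*

*Proof.* Take types $0,1,\dots,n,*$ of masses $\epsilon^2,\epsilon,\dots,\epsilon,\gamma$, where $\gamma=1-n\epsilon-\epsilon^2$. Define a symmetric kernel by
$$f_c(0,i)=c_i/\epsilon,\qquad f_c(i,*)=a_i\qquad(1\le i\le n),$$
with all other values zero. Its degree function is bounded uniformly in $\epsilon$. Fix $c$ and put
$$J_\epsilon(\psi)=\frac1{2\epsilon^2}\int\psi(\xi^2)\,(\mu_{\infty,f_c}-\mu_{\infty,f_0})(d\xi),\qquad J(\psi)=\operatorname{Tr}\psi(B+v_cv_c^\top)-\operatorname{Tr}\psi(B).$$
Since $c\mapsto f_c$ is affine, $J_\epsilon(\varphi)$ is convex in $c$. It suffices to show that $J_\epsilon(\varphi)\to J(\varphi)$ as $\epsilon\to0$.

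First consider $\psi_s(u)=1/(1+su)$. With sums over $1\le i\le n$, the equations of Fact 6.2(i) read
$$\frac1{h_0}=1+s\sum c_ih_i,\qquad\frac1{h_i}=1+s\gamma a_ih_*+s\epsilon c_ih_0,\qquad\frac1{h_*}=1+s\epsilon\sum a_ih_i .$$
As $\epsilon\to0$, they give
$$h_*\to1,\qquad h_i\to q_i:=\frac1{1+sa_i},\qquad h_0\to q_0:=\frac1{1+s\sum c_iq_i}.$$
They also give $\epsilon^2(1-h_0)+\gamma(1-h_*)=\epsilon\sum(1-h_i)$, so that
$$\int\psi_s(\xi^2)\,d\mu_{\infty,f_c}=1-2\epsilon\sum(1-h_i).$$

Let $\tilde h$ be the solution for $c=0$. The third equation gives $|h_*-\tilde h_*|\le C\epsilon\max_i|h_i-\tilde h_i|$, and the second gives
$$h_i-\tilde h_i=-s\,h_i\tilde h_i\big[\gamma a_i(h_*-\tilde h_*)+\epsilon c_ih_0\big].$$
Hence $\max_i|h_i-\tilde h_i|=O(\epsilon)$ and $(h_i-\tilde h_i)/\epsilon\to-sc_iq_i^2q_0$. Therefore
$$J_\epsilon(\psi_s)\longrightarrow-\frac{s\sum c_iq_i^2}{1+s\sum c_iq_i}=J(\psi_s),$$
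where the last equality is the Sherman–Morrison formula.

Now choose $R$ so that $[0,R]$ contains the spectra of $B$ and $B+v_cv_c^\top$, and supports the law of $\xi^2$ under both measures for all small $\epsilon$. Let $\psi$ be absolutely continuous on $[0,R]$. Integration by parts and Fact 6.2(ii) give $|J_\epsilon(\psi)|\le2\|\psi'\|_{L^1[0,R]}$, and clearly $|J(\psi)|\le n\|\psi'\|_{L^1[0,R]}$.

The functions $\psi_s'$, $s>0$, span a dense subspace of $L^1[0,R]$. Indeed, expanding in $s$ shows that a bounded function annihilating all of them has vanishing moments. Thus $J_\epsilon(\psi)\to J(\psi)$ for every absolutely continuous $\psi$. By Lemma 4.2.1, this includes $\varphi$. ∎

*Proof that (d) implies (a).* For small $\delta>0$ let $\varphi_\delta(u)=\int\varphi(\theta u)\chi_\delta(\theta)\,d\theta$, where $\chi_\delta$ is a smooth probability density supported in $[1-\delta,1+\delta]$. This function is smooth on $(0,\infty)$. The conclusion of Lemma 4.2.2 holds for all $B$, so it is preserved by dilations and holds for $\varphi_\delta$.

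Take the $a_i$ distinct. As $\eta\downarrow0$, the eigenvalues of $B+\eta v_cv_c^\top$ are
$$a_i+\eta c_i+\eta^2\sum_{j\ne i}\frac{c_ic_j}{a_i-a_j}+O(\eta^3).$$
Consequently,
$$\frac2{\eta^2}\Big[\operatorname{Tr}\varphi_\delta(B+\eta v_cv_c^\top)-\operatorname{Tr}\varphi_\delta(B)-\eta\sum_ic_i\varphi_\delta'(a_i)\Big]\longrightarrow\sum_{i,j}c_ic_j\frac{\varphi_\delta'(a_i)-\varphi_\delta'(a_j)}{a_i-a_j},$$
where the diagonal quotients mean $\varphi_\delta''(a_i)$. The left side is convex in $c$. The quadratic form on the right is therefore convex on the orthant, so its matrix is positive semidefinite. By Fact 6.1, $\varphi_\delta'$ is operator monotone, and by (6.1) it is concave.

Since $\varphi$ is convex, the functions $\varphi'_\delta$ are uniformly bounded on compact subsets of $(0,\infty)$. Being concave, they are equicontinuous there. A subsequence thus converges locally uniformly as $\delta\to0$, and its limit is operator monotone. As $\varphi_\delta\to\varphi$, this limit is $\varphi'$. This completes the proof of Theorem 2.2.1. ∎

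### 4.3 Consequences

*Proof of Corollary 2.2.2.* By Fact 6.1, the function $-u^{p/2}$ satisfies (a) exactly when $p\le2$, and $u^{p/2}$ does so exactly when $2\le p\le4$. This gives the positive statements. For $p>4$, statement (d) fails for both signs, so convexity and concavity fail for $\lambda=\infty$ and hence for large finite $\lambda$. By (2.1), $\mu_{\lambda,\theta f}$ is the dilation of $\mu_{\theta\lambda,f}$ by $\sqrt\theta$. Since $|\xi|^p$ is homogeneous, failure at one finite $\lambda$ implies failure at all of them. ∎

*Proof of Corollary 2.2.3.* In (4.1), either $\beta>0$ or $\rho\neq0$. Proposition 3.3.1(ii) then gives (ii). Proposition 3.3.1(iii) gives $\Phi_\lambda(f)>\Phi_\lambda(\bar f)$ when $\operatorname{Var}(d_f)>0$. If $d_f$ is a.e. constant, then $t(T,f)=\bar f^{\,|E(T)|}$ for all trees, so $\mu_{\lambda,f}=\mu_{\lambda,\bar f}$.

For the energy, use $|\xi|=\frac1{2\pi}\int_0^\infty\log(1+s\xi^2)\,s^{-3/2}ds$. By Proposition 3.3.1(iii), the difference of the energies is at least
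$$\frac{\operatorname{Var}(d_f)}{4\pi}\int_0^\infty\frac{s^{1/2}\,ds}{(1+s\Delta)^4}=\frac{\operatorname{Var}(d_f)}{64\,\Delta^{3/2}}.\qquad∎$$

## 5. The atom at the origin: Proof of Theorem 2.2.6

### 5.1 The variational formula

Let $Q$ denote the infimum in (2.6). For $s\ge1$,
$$\log(1+s\xi^2)\le\mathbf 1_{\xi\ne0}\log s+\xi^2.\tag{5.1}$$
Dominated convergence therefore gives, also for $\lambda=\infty$,
$$1-\mu_{\lambda,f}(\{0\})=\lim_{s\to\infty}\frac{L_{\lambda,f}(s)}{\log s}.\tag{5.2}$$

*Upper bound.* Let $\tau>1$, let $b:\Omega\to[\delta,1]$ be measurable with $\delta>0$, and put $a=-\log b$. We test (3.4) with the field for which $\Lambda_x$ is a point mass of weight $a(x)$ at $\tau$. Then $S_{\Lambda_x}=\tau P$, where $P$ is Poisson with mean $a(x)$.

We have $\log(1+\tau P)\le\mathbf 1_{P\ge1}\log\tau+P$, and $X_{\Lambda_x}=1$ with probability $b(x)$. The equality case of Lemma 3.1.1 gives
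$$I(\Lambda_x)=\Psi(\Lambda_x)-a(x)\,\mathbb E\log(1+\tau X_{\Lambda_x})\le H(b(x))\log\tau+a(x).$$
The measure $(\mathcal T\Lambda)_x$ has total mass $\lambda d_f(x)$. It has mass $\lambda K_fb(x)$ at $\tau$, and the rest lies in $(0,1)$. If the corresponding Poisson process has $M$ points with sum $S$, then $\log(1+S)\le\mathbf 1_{\{\tau\text{ is a point}\}}\log\tau+M$. Hence
$$\Psi((\mathcal T\Lambda)_x)\le\big(1-e^{-\lambda K_fb(x)}\big)\log\tau+\lambda d_f(x).$$
By (3.4) and (5.2), $1-\mu_{\lambda,f}(\{0\})$ is at most the integral in (2.6). For general $b$, apply this to $b\vee\delta$ and let $\delta\to0$.

*Lower bound.* For $u>0$, put $b_u(x)=\exp(-\ell_{\Lambda_x^*}(u))$. For every $r>0$,
$$e^{-r}+e^{-1/r}\le\frac1{1+r}+\frac r{1+r}=1 .$$
Taking $r=u/X_{\Lambda_y^*}=u(1+S_{\Lambda_y^*})$ and using the fixed point equation, we find
$$\ell_{\Lambda_x^*}\Big(\frac1{\tau u}\Big)=\lambda\int f(x,y)\,\mathbb E\big(1-e^{-X_{\Lambda_y^*}/u}\big)dy\ \ge\ e^{-u}\lambda K_fb_u(x).$$
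Substitute $v=1/(\tau u)$ in (3.1), and use $1-e^{-\theta z}\ge\theta(1-e^{-z})$ for $\theta\in[0,1]$. This gives
$$\Psi(\Lambda_x^*)\ge\int_0^\infty\big(1-e^{-\lambda K_fb_u(x)}\big)\,e^{-u-1/(\tau u)}\frac{du}u .$$
The definition of $I$ gives
$$I(\Lambda_x^*)\ge\int_0^\infty H(b_u(x))\,e^{-u-1/(\tau u)}\frac{du}u .$$
Add these bounds and integrate over $x$. Each $b_u$ is admissible in (2.6), so the equality in (3.4) yields
$$L_{\lambda,f}(s)\ge Q\int_0^\infty e^{-u-1/(\tau u)}\frac{du}u\ge Q\,(\log\tau-2)\qquad(\tau\ge1).\tag{5.3}$$
The last step restricts the integral to $[1/\tau,1]$ and uses $e^{-z}\ge1-z$. With (5.2), this proves (2.6).

*Remaining assertions.* Convexity and monotonicity under averaging follow from (5.2) and Proposition 3.3.1(i).

For the kernel $\bar f$, convexity of $H$ shows that the infimum in (2.6) is attained at a constant $b$. This constant is positive, since $H'(0+)=-\infty$. Testing the formula for $f$ with the same $b$ gives
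$$\mu_{\lambda,f}(\{0\})-\mu_{\lambda,\bar f}(\{0\})\ge\int e^{-\lambda b\,d_f(x)}dx-e^{-\lambda b\bar f}.$$
The right side is positive unless $d_f$ is a.e. constant, in which case the two measures coincide.

By Proposition 3.3.1(ii) and (5.2), the atom is non-increasing in $\lambda$ and is at least $\mu_{\infty,f}(\{0\})$. The portmanteau theorem gives $\limsup_{\lambda\to\infty}\mu_{\lambda,f}(\{0\})\le\mu_{\infty,f}(\{0\})$. ∎

### 5.2 Finite graphs

*Proof of Corollary 2.2.7.* We may assume $D\ge1$. Give $[N]$ the uniform measure, and set $f_N(i,j)=Np_{ij}$ and $\mu_N=\mu_{1,f_N}$. Let $\theta_1,\dots,\theta_N$ be either the eigenvalues of $G_N$ or the zeros of its matching polynomial, and let $\hat\mu_N$ be their expected empirical measure.

Let $U$ be a connected graph on at most $k$ vertices. Consider the sum of $\prod_{\{a,b\}\in E(U)}p_{i_ai_b}$ over all maps $a\mapsto i_a\in[N]$. Summing out the leaves of a spanning tree one at a time bounds it by $ND^k$. If $U$ contains a cycle, or if two given vertices are required to have the same image, the bound gains a factor $\max p_{ij}$.

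So closed walks of length $k$ whose edges contain a cycle have expected number $o(N)$. Those whose edges form a tree have expected number $N m_k(\mu_N)+o(N)$, by (2.1). Using Fact 6.3 for the matching polynomial, we obtain in both cases
$$m_k(\hat\mu_N)-m_k(\mu_N)\to0,\qquad 0\le m_k(\mu_N)\le(kD)^k .$$
Every subsequence has a further subsequence along which all moments converge, and the limiting moments satisfy Carleman's condition. Hence
$$\int\psi\,d\hat\mu_N-\int\psi\,d\mu_N\to0\tag{5.4}$$
for every continuous $\psi$ of polynomial growth.

Let $r_N$ be the number of non-zero $\theta_i$. It is the rank in the first case and twice the matching number in the second. The product of the non-zero $\theta_i$ is a non-zero integer. With (5.1), this gives, for $s\ge1$,
$$\frac{\mathbb Er_N}N\log s\le\int\log(1+s\xi^2)\,d\hat\mu_N\le\frac{\mathbb Er_N}N\log s+D .$$
Put $Q_N=1-\mu_N(\{0\})$. By (5.1) and (5.3),
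$$Q_N\log s-2\le L_{1,f_N}(s)\le Q_N\log s+D .$$
Now (5.4) gives $\limsup_N|\mathbb Er_N/N-Q_N|\le(D+2)/\log s$ for every $s>1$. Letting $s\to\infty$ and applying (2.6) proves the first assertion.

The graph $G(N,\bar p)$ satisfies the same assumptions, and its kernel has constant degree function $\bar f_N$. The comparisons follow from Theorem 2.2.6 for the rank and matching number. For the energy they follow from Corollary 2.2.3 and (5.4) with $\psi(\xi)=|\xi|$. ∎

## 6. Appendix

**Fact 6.1 (Loewner's theorem; Bhatia, 1997, Chapter V).** *For $g\in C^1(0,\infty)$, the following are equivalent.*

- *$g$ is operator monotone.*
- *For all $n$ and all distinct $a_1,\dots,a_n>0$, the matrix with entries $\frac{g(a_i)-g(a_j)}{a_i-a_j}$ and diagonal $g'(a_i)$ is positive semidefinite.*
- *There are $\alpha\in\mathbb R$, $\beta\ge0$ and a positive measure $\rho$ on $[0,\infty)$ with $\int(1+r)^{-2}\rho(dr)<\infty$ such that*
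$$g(u)=\alpha+2\beta u+\int\Big(\frac1{1+r}-\frac1{u+r}\Big)\rho(dr).\tag{6.1}$$

*The function $u^q$ is operator monotone exactly for $0\le q\le1$, and $-u^q$ exactly for $-1\le q\le0$.*

**Fact 6.2 (The dense limit).** *Let $\Omega$ be finite.*

(i) *For $s>0$ there is $h:\Omega\to(0,1]$ with $1/h=1+sK_fh$ and $\int(1+s\xi^2)^{-1}d\mu_{\infty,f}=\int h(x)\,dx$.*

(ii) *If two kernels differ only on pairs involving a fixed type of mass $\delta$, then the distribution functions of their dense limits differ by at most $2\delta$.*

Part (i) is the quadratic vector equation at $z=\mathrm i/\sqrt s$ (Ajanki, Erdős and Krüger, 2019; Zhu, 2020). For (ii), couple the two dense random graphs so that they agree away from the vertices of that type. Their adjacency matrices then differ by a matrix of rank at most $(2\delta+o(1))N$, and the rank inequality applies (Bai and Silverstein, 2010, Theorem A.43).

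**Fact 6.3 (Heilmann and Lieb, 1972; Godsil, 1981).** *For a graph on $N$ vertices, the matching polynomial $\sum_M(-1)^{|M|}\xi^{N-2|M|}$, summed over all matchings $M$, has only real zeros. The sum of their $k$th powers counts the closed walks of length $k$ that lift to closed walks in the tree of self-avoiding paths from their starting vertex. These include all closed walks whose edges form a tree.*
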